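# Exactly Lossless Quantization of Neural Tangent Kernels: A Kink in the Activation Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizing a wide neural network usually changes its neural tangent kernel (NTK), and hence what it learns. Existing "lossless" schemes aim to remove this change asymptotically, for Gaussian mixture data with sample size proportional to the dimension. We determine when the change can be made exactly zero, on all unit-norm datasets of every size and dimension at once. Consider a fully-connected network of any depth, with Gaussian biases and a continuous, piecewise smooth activation. We prove that its NTK is the kernel of random features taking finitely many values **if and only if the activation has a kink**. ReLU, ReLU6 and hard-swish can therefore be quantized without loss, while GELU and tanh cannot. For ReLU with unit bias variance, seven bits per feature suffice at every depth. These results follow from a threshold for dot-product kernels: among kernels whose Taylor coefficients decay regularly like $k^{-\gamma}$, the quantizable ones are exactly those with $\gamma\le 3/2$. The basic features are sums of signs of correlated Gaussian determinants.

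## 1 Introduction

How much precision can a deep neural network (DNN) give up without losing performance, and how does the answer depend on the data? For very wide networks the question can be made precise, because training and prediction are governed by the NTK [13]. A compressed model is lossless if it has the same kernel as the original.

Gu et al. [12], extending the shallow analysis of [1], turned this observation into a compression scheme. They consider $n$ points from a Gaussian mixture in dimension $p\asymp n$. Such points are nearly orthogonal, so the kernel matrix depends on the activation only through a few scalars. They choose a quantized activation to match these scalars. They also observe good agreement on real data, and suggest that lossless compression may extend beyond their data model.

On general data, matching a few scalars is not enough. A model that is lossless for every dataset must reproduce infinitely many Taylor coefficients of the kernel with a fixed finite alphabet. Finer rounding makes the error small, but does not make it zero.

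We show that the existence of such a model is decided by one local property of the activation. Finitely valued features must jump, and jumps create a cusp in the kernel at the diagonal. The NTK has such a cusp precisely when the derivative of the activation jumps. Our main task is to prove that this necessary condition is also sufficient.

### 1.1 Our contributions

1. In Theorem 1, we bound from above and below the number of values needed to represent a dot-product kernel exactly, and identify the critical decay $k^{-3/2}$.
2. In Theorem 2, we prove that the NTK of a deep network is exactly quantizable if and only if its activation has a kink. The conjugate kernel (CK) of a continuous activation never is. Corollary 1 gives the same dichotomy for wide networks with ternary weights and threshold units.
3. In Theorem 3, we give bit budgets that do not depend on the depth, the dimension or the data.

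### 1.2 Related work

**Quantized random features.** The closest works are [1, 12], whose guarantees are asymptotic and specific to Gaussian mixtures. Signs of Gaussian projections give the arcsine kernel [3], and Krivine's method [15] inverts this relation when the inverse is positive definite. Binary Fourier features preserve a distorted kernel [16]. Stochastic rounding is unbiased off the diagonal but inflates the diagonal [20].

**Neural tangent kernel.** We use the Hermite expansion of neural kernels from [5]. The cusp of the ReLU NTK and the $k^{-3/2}$ decay of its coefficients were used in [2, 4] to identify its function space. Here they determine the precision that the kernel requires.

**Covariances of discrete random fields.** General descriptions of these covariances involve infinite families of inequalities; see [7, 8] for recent results. Our lower bound is a multi-valued version of the triangle inequality argument in [3, 14]. Our one-bit criterion is analogous to the Pólya-type criteria of [11].

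**Random determinants.** Signs of determinants appear as spin variables in [18]. Lemma 1 computes a parity statistic of the real generalized eigenvalues studied in [6, 10]. We prove it directly and claim no priority for the formula itself.

### 1.3 Notations and organization of the paper

We write $\mathbb S$ for the unit sphere of $\ell^2$, which contains every finite-dimensional sphere, and $\rho=\mathbf x^{\mathsf T}\mathbf x'$. A *dot-product kernel* is a power series in $\rho$ with non-negative, summable coefficients. We set $\log_+=\max(\log,0)$. The positive constants $c,C$ may change from line to line.

Section 2 introduces the model. Section 3 states the main results, Section 4 gives explicit bit budgets, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries

**Assumption 1 (On the data).** The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ have unit norm.

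**Assumption 2 (On the activation function).** The function $\sigma$ is continuous and non-constant. Outside a finite set it is $C^4$, and its first four derivatives are bounded by a polynomial.

A *kink* is a point where the two one-sided derivatives of $\sigma$ differ. ReLU, leaky ReLU, ReLU6, hard-tanh, hard-swish and SELU have kinks. GELU, SiLU, tanh, softplus and squared ReLU have none.

Consider an infinitely wide network with $L\ge1$ hidden layers and Gaussian biases of variance $\beta^2$. Starting from $\Sigma_0(\rho)=\rho$, define
$$
\Lambda_\ell=\Sigma_{\ell-1}+\beta^2,\qquad \Sigma_\ell=\mathbb E[\sigma(z)\sigma(z')],\qquad \dot\Sigma_\ell=\mathbb E[\sigma'(z)\sigma'(z')],
$$
where $(z,z')$ is centered Gaussian with variances $\Lambda_\ell(1)$ and covariance $\Lambda_\ell(\rho)$. The CK is $\Sigma_L$, and the NTK [13] is
$$
\Theta=\beta^2+\Sigma_L+\sum_{\ell=1}^{L}\Lambda_\ell\prod_{j=\ell}^{L}\dot\Sigma_j. \tag{1}
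$$
All of these are dot-product kernels. For $\beta=0$, this is the recursion used in [12].

**Definition 1 (Quantizable kernels).** A kernel $K$ belongs to $\mathcal Q_m$ if there are a constant $c_K>0$ and a random function $f$ with values in $\{-m,\dots,m\}$ such that
$$
K(\mathbf x,\mathbf x')=c_K\,\mathbb E[f(\mathbf x)f(\mathbf x')]\qquad\text{for all }\mathbf x,\mathbf x'.
$$
It is *quantizable* if it belongs to some $\mathcal Q_m$. For dot-product kernels the domain is $\mathbb S$, so neither $m$ nor $c_K$ depends on the dimension.

The identity includes the diagonal, so no additional ridge is allowed. It also gives a finite-width guarantee. Let $\mathbf K\succ0$ be the kernel matrix of a dataset and $\hat{\mathbf K}$ its empirical version from $d$ independent features. For $0<\varepsilon<1$, the matrix Chernoff inequality [19] gives
$$
(1-\varepsilon)\mathbf K\preceq\hat{\mathbf K}\preceq(1+\varepsilon)\mathbf K
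$$
with probability at least $1-2n\exp\{-\varepsilon^2d\lambda_{\min}(\mathbf K)/(3c_Km^2n)\}$. Any accuracy can thus be reached by increasing the width at fixed precision.

Our lower bounds apply to a larger class. A square-integrable random function is *$Q$-valued* if each realization takes at most $Q$ real values. These values may depend on the realization.

## 3 Main results

Our basic feature is
$$
f(\mathbf x)=\sum_{i=1}^q\operatorname{sgn}\det\!\big(\sqrt t\,\mathbf A_0(\mathbf x)+\sqrt{1-t}\,\mathbf A_i(\mathbf x)\big). \tag{2}
$$
The $\mathbf A_i(\mathbf x)$ are $N\times N$ matrices whose entries are independent standard Gaussian projections of $\mathbf x$. The number $q$ is fixed, while $N\ge0$ and $t\in[0,1]$ are random. An empty determinant equals one.

**Theorem 1 (Quantization of dot-product kernels).** *Let $K(\rho)=\sum_k a_k\rho^k$ be a dot-product kernel with $a_k>0$ for all $k\ge1$. Set*
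$$
R_k=\frac{k^2a_k}{(k+1)(k+2)a_{k+2}},\qquad V=\sum_{k\ge1}\ \sup_{j\ge k}\log_+R_j .
$$

*(i) If $V<\infty$, then $K\in\mathcal Q_m$ with $m=\lceil e^{4V}\rceil$.*

*(ii) If $K$ is the kernel of a $Q$-valued random function with $Q\ge2$, even just on a circle, then*
$$
K(1)-K(0)\le4(Q-1)\limsup_{k\to\infty}k^{3/2}a_k .
$$

*(iii) Suppose that $a_k=c\,k^{-\gamma}(1+O(k^{-\eta}))$ and $a_{k+2}/a_k=1+O(1/k)$, where $\eta>0$ and $c>0$ may depend on the parity of $k$. Then $K$ is quantizable if and only if $\gamma\le3/2$.*

*In (i) and (iii), the features have the form (2).*

**Remark 1 (On the number of bits).** Suppose that $R_k\ge1$ is non-increasing and that $k^{3/2}a_k\to a_\infty>0$. The product of the $R_k$ then telescopes to $e^V=2a_1a_2/a_\infty^2$, and (ii) gives $Q\ge e^{V/2}/3$. For these kernels, the optimal number of bits is of order $1+V$.

Our main result concerns the network (1).

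**Theorem 2 (Lossless quantization of the NTK).** *Let Assumptions 1 and 2 hold, with $\beta>0$ and $L\ge1$.*

*(i) If $\sigma$ has a kink, then $\Theta\in\mathcal Q_m$ for some $m$ depending only on $\sigma,\beta,L$.*

*(ii) If $\sigma$ has no kink, there are $c,C>0$ with the following property. For every $Q\ge2$ there is a dataset of at most $CQ$ points on a circle such that every $Q$-valued random function $f$ satisfies*
$$
\max_{i,j}\big|\mathbb E[f(\mathbf x_i)f(\mathbf x_j)]-\Theta(\mathbf x_i^{\mathsf T}\mathbf x_j)\big|\ge c/Q^2 .
$$

*(iii) The conclusion of (ii) holds for the CK $\Sigma_L$, whether or not $\sigma$ has a kink.*

Part (i) needs more than Theorem 1, because several kinks make $k^{3/2}a_k$ oscillate. We use step features to remove the oscillation, and determinants to represent what remains.

**Remark 2 (On moment matching).** On the sphere, the scheme of [12] matches the Taylor coefficients of the CK up to order two, together with its value at $1$. Two dot-product kernels matched in this way up to order $s$ differ by at most $2\sum_{k>s}a_k$. By Theorem 2, matching to order $s$ therefore requires $Q^2\sum_{k>s}a_k\ge c/2$, both for the CK and for the NTK of an activation without kinks. A fixed alphabet can match all orders only for the NTK of a kinked activation.

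**Remark 3 (On convolutional networks).** Part (i) also holds for networks with circular convolutions and inputs with unit-norm pixels, with or without global average pooling. With pooling, our bound on $m$ depends on the number of pixels. The argument is given at the end of Appendix A.3.

We next restate the dichotomy in terms of networks. A *ternary network* has hidden weights in $\{0,\pm1\}$, a linear first layer, and threshold activations $1\{t>s\}$ in all other hidden layers. Each readout weight is attached to a *channel*, which is a fixed signed sum of threshold units. Only the readout weights have nonzero gradients, so the NTK is a multiple of the Gram matrix of the channels.

**Corollary 1 (Ternary networks).** *In the setting of Theorem 2, let $p\ge2$. The following are equivalent.*

*(a) The activation $\sigma$ has a kink.*

*(b) There are random, data-independent ternary networks, of bounded depth and with a bounded number of units per channel, whose NTK converges to $\Theta$ at every pair of inputs as the widths tend to infinity successively.*

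For ReLU, a single layer of the features (2) reproduces the NTK of the whole deep network.

**Corollary 2 (Deep ReLU networks).** *Let $\sigma(t)=\sqrt2\max(t,0)$, and suppose that $\beta>0$ or $L\ge2$. Then $\Theta$ satisfies the hypotheses of Theorem 1(iii) with $\gamma=3/2$, and Algorithm 1 represents it exactly.*

**Algorithm 1: Exactly lossless features**

*Input:* the coefficients $a_k$ of a kernel that is quantizable by Theorem 1.

1. Choose $q$ and the law of $t$ as in Appendices A.1 and A.2.
2. Form $B(\rho)=\sum_k b_k\rho^k$, with $b_k=a_k/(1+(q-1)\mathbb E t^k)$.
3. Expand $\sqrt{1-\rho^2}\,B'(\rho)=\sum_k\chi_k\rho^k$.
4. Set $\omega_0=b_0$ and $\omega_N=\chi_{N-1}\int_0^{\pi/2}\sin^{N-1}\phi\,d\phi$ for $N\ge1$.
5. Draw $t$, and independently draw $N$ with probability $\omega_N/B(1)$.

*Output:* the feature (2), with scale $c_K=B(1)/q$.

The size $N$ can have heavy tails. By Lemma 1 below, capping it at $N_0$ changes the kernel matrix by at most $C\big(\mathbb P(N>N_0)+n\max_{i\ne j}|\mathbf x_i^{\mathsf T}\mathbf x_j|^{N_0}\big)$ in spectral norm.

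## 4 Explicit bit budgets

Consider the leaky ReLU family
$$
\sigma_\kappa(t)=\sqrt{1-\kappa}\,t+\sqrt\kappa\,|t|,\qquad 0<\kappa\le1/2 .
$$
The value $\kappa=1/2$ gives $\sqrt2\max(t,0)$, and the kink disappears as $\kappa\to0$.

**Theorem 3 (Depth-independent precision).** *Let $\beta\ge1$. For ReLU, $\Theta\in\mathcal Q_{56}$ at every depth, so seven bits per feature suffice. For $\sigma_\kappa$, the least $m$ with $\Theta\in\mathcal Q_m$ satisfies*
$$
c/\kappa\le m\le C/\kappa^4,
$$
*where $C$ is absolute and $c>0$ depends only on $L$ and $\beta$.*

At fixed depth, the optimal number of bits thus grows like $\log(1/\kappa)$ as the kink flattens.

## 5 Conclusion and perspectives

For deep networks with piecewise smooth activations, a kink is necessary and sufficient for exact quantization of the NTK. No model of the data is needed, and no relation between $n$ and $p$.

The results concern the precision of the representation. They do not claim a reduction in the number of weights, and our units are structured, unlike the i.i.d. units of [12]. The optimal alphabet for ReLU and the case of inputs with varying norms remain open.

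## A Proofs of theorems and auxiliary results

We use three closure properties throughout.

- Finite positive combinations of kernels in $\mathcal Q_m$ lie in $\mathcal Q_m$: choose one of the features at random.
- The product of a kernel in $\mathcal Q_m$ and one in $\mathcal Q_{m'}$ lies in $\mathcal Q_{mm'}$: multiply independent features.
- If $K(\rho)\in\mathcal Q_m$ and $G$ is a dot-product kernel with $G(1)=1$, then $K\circ G\in\mathcal Q_m$. Indeed, $G$ is an inner product of unit feature vectors.

We also write
$$
(1-z)^{-1/2}=\sum_{j\ge0}u_jz^j,\qquad 1-\sqrt{1-z}=\sum_{j\ge1}w_jz^j .
$$
These coefficients are positive, and $u_{j+1}/u_j=(2j+1)/(2j+2)$. For $j\ge1$,
$$
u_j=\frac{1+O(1/j)}{\sqrt{\pi j}},\qquad w_j=\frac{1+O(1/j)}{2\sqrt\pi\,j^{3/2}},\qquad \sum_{i=1}^jw_iu_{j-i}=u_j .
$$

### A.1 Signs of Gaussian determinants

**Lemma 1.** *Let $\mathbf A,\mathbf A'$ be $N\times N$ matrices, $N\ge1$, whose pairs of corresponding entries are independent standard Gaussian pairs with correlation $\rho$. Then*
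$$
D_N(\rho):=\mathbb E[\operatorname{sgn}\det\mathbf A\ \operatorname{sgn}\det\mathbf A']
=\frac{\int_0^\rho s^{N-1}(1-s^2)^{-1/2}\,ds}{\int_0^1s^{N-1}(1-s^2)^{-1/2}\,ds}.
$$
*In particular, $|D_N(\rho)|\le|\rho|^N$.*

*Proof.* By parity and continuity, assume $\rho=\sin\alpha\in(0,1)$.

Let $\mathbf v$ be uniform on the unit sphere of $\mathbb R^N$. Computing the volume of $\{\mathbf y:\|\mathbf A\mathbf y\|\le1\}$ in polar coordinates gives $\mathbb E_{\mathbf v}\|\mathbf A\mathbf v\|^{-N}=1/|\det\mathbf A|$. Hence
$$
\operatorname{sgn}\det\mathbf A=\mathbb E_{\mathbf v}\big[\det\mathbf A/\|\mathbf A\mathbf v\|^N\big],
$$
and the absolute value of the integrand has mean one. By orthogonal invariance of the pair $(\mathbf A,\mathbf A')$, we may fix $\mathbf v$ to be the first basis vector. In terms of columns,
$$
D_N(\rho)=\mathbb E\Big[\det\Big(\frac{\mathbf a_1}{\|\mathbf a_1\|^N},\mathbf a_2,\dots,\mathbf a_N\Big)\operatorname{sgn}\det\mathbf A'\Big].
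$$

Given $\mathbf A'$, the columns $\mathbf a_j=\rho\,\mathbf a_j'+\cos\alpha\,\boldsymbol\xi_j$ are independent, with standard Gaussian $\boldsymbol\xi_j$. By multilinearity, we may replace each column of the determinant by its conditional mean. For $j\ge2$, this mean is $\rho\,\mathbf a_j'$.

For the first column we use Newton's shell theorem. If $\boldsymbol\zeta$ has a radial density on $\mathbb R^N$, then
$$
\mathbb E\frac{\mathbf y+\boldsymbol\zeta}{\|\mathbf y+\boldsymbol\zeta\|^N}=\frac{\mathbf y}{\|\mathbf y\|^N}\,\mathbb P(\|\boldsymbol\zeta\|<\|\mathbf y\|).
$$
With $\mathbf y=\rho\,\mathbf a_1'$, this produces a factor $\rho^{1-N}$, which cancels the powers of $\rho$ from the other columns. Also, $\mathbb E[|\det\mathbf A'|\mid\mathbf a_1']$ is a constant multiple of $\|\mathbf a_1'\|$. Up to factors depending only on $N$,
$$
\begin{aligned}
D_N(\rho)&\propto\mathbb E\big[\|\mathbf a_1'\|^{1-N}1\{\|\boldsymbol\xi_1\|<\|\mathbf a_1'\|\tan\alpha\}\big]\\
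&\propto\iint_{0<y<x\tan\alpha}y^{N-1}e^{-(x^2+y^2)/2}\,dx\,dy\ \propto\ \int_0^\alpha\sin^{N-1}\phi\,d\phi .
\end{aligned}
$$
The constant is fixed by $D_N(1)=1$. Finally, the series of $D_N$ has non-negative coefficients and starts in degree $N$, which gives the bound. ∎

Call $(\nu_k)_{k\ge0}$ a *multiplier* if $\nu_k=1+\int_{[0,1]}t^k\mu(dt)$ for a finite non-negative measure $\mu$. Moment sequences of such measures are closed under products. Hence products of multipliers are multipliers, and so is the exponential of a moment sequence.

**Lemma 2.** *Let $K$ be as in Theorem 1, and let $\nu$ be a multiplier with $\nu_0\le q\in\mathbb N$. For $e\in\{1,2\}$, put*
$$
G_j=\frac{(2j+e)\,a_{2j+e}}{u_j\,\nu_{2j+e}} .
$$
*Suppose that, for both values of $e$,*
$$
\sum_{i=1}^jw_iu_{j-i}\,(G_j-G_{j-i})\ge0\qquad\text{for all }j\ge1. \tag{3}
$$
*Then $K$ is represented exactly by the feature (2). Condition (3) holds whenever*
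$$
\nu_k/\nu_{k+2}\ge R_k\qquad\text{for all }k\ge1. \tag{4}
$$

*Proof.* Add an atom at $0$ to $\mu$ so that $\nu_0=q$. This changes no other $\nu_k$. Let $t$ have law $\mu/(q-1)$, or take $t=0$ if $q=1$. Define $B,\chi_k,\omega_N$ as in Algorithm 1.

The left side of (3) is $\chi_{2j+e-1}$, and $\chi_0,\chi_1>0$. Thus every $\omega_N$ is non-negative. Integrating $B'=\sum_k\chi_k\rho^k/\sqrt{1-\rho^2}$ and using Lemma 1 gives
$$
B=\omega_0+\sum_{N\ge1}\omega_ND_N .
$$
Letting $\rho\uparrow1$ shows that $\sum_{N\ge0}\omega_N=B(1)$.

In (2), the $i$-th matrix at $\mathbf x$ and the $j$-th matrix at $\mathbf x'$ have correlation $\rho$ if $i=j$, and $t\rho$ otherwise. Therefore
$$
\frac{B(1)}q\,\mathbb E[f(\mathbf x)f(\mathbf x')]=B(\rho)+(q-1)\,\mathbb E B(t\rho)=\sum_k\nu_kb_k\rho^k=K(\rho).
$$

For the last assertion, let $k=2j+e$. Since $u_{j+1}/u_j\le k/(k+1)$, we have $G_j/G_{j+1}\le R_k\nu_{k+2}/\nu_k$. Under (4), $G$ is therefore non-decreasing, which implies (3). ∎

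### A.2 Proof of Theorem 1

**Part (i).** The sequence $\sup_{j\ge k}\log_+R_j$ decreases to zero. Write it as $\sum_{j\ge k}\delta_j$ with $\delta_j\ge0$, so that $V=\sum_jj\delta_j$. Define a multiplier by
$$
\log\nu_k=4\sum_{j\ge1}j\delta_j\,e^{-k/j}.
$$
Then $\nu_0=e^{4V}$. Since $j(1-e^{-2/j})\ge1-e^{-2}$ for $j\ge1$,
$$
\log\frac{\nu_k}{\nu_{k+2}}\ge\frac{4(1-e^{-2})}{e}\sum_{j\ge k}\delta_j\ge\log_+R_k .
$$
Thus (4) holds and Lemma 2 applies.

**Part (ii).** Let $\mathbf x_0,\dots,\mathbf x_s$ be equally spaced along a quarter circle. Erase the loops from the sequence $f(\mathbf x_0),\dots,f(\mathbf x_s)$. At most $Q-1$ of the original increments remain, and they sum to $f(\mathbf x_s)-f(\mathbf x_0)$. By Cauchy–Schwarz,
$$
\mathbb E\big(f(\mathbf x_s)-f(\mathbf x_0)\big)^2\le(Q-1)\sum_{i=1}^s\mathbb E\big(f(\mathbf x_i)-f(\mathbf x_{i-1})\big)^2. \tag{5}
$$
For an exact representation, this reads
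$$
K(1)-K(0)\le(Q-1)\,s\,\big[K(1)-K(\cos\tfrac\pi{2s})\big]. \tag{6}
$$
Let $\bar a=\limsup k^{3/2}a_k$, which we may assume finite. Comparing $a_k$ with $w_k$ gives
$$
K(1)-K(\rho)\le(2\sqrt\pi\,\bar a+o(1))\sqrt{1-\rho}\qquad\text{as }\rho\uparrow1.
$$
Let $s\to\infty$ in (6), and use $\pi^{3/2}/\sqrt2<4$.

**Part (iii).** Necessity follows from (ii). For sufficiency, let $\gamma\le3/2$, and assume without loss of generality that $\eta\le1/4$. Fix $e\in\{1,2\}$ and write
$$
H_j:=(2j+e)a_{2j+e}/u_j=(j+1)^{3/2-\gamma}\,Y_j .
$$
The hypotheses give $\inf_jY_j>0$, $Y_j=Y_\infty+O((1+j)^{-\eta})$ and $Y_{j+1}-Y_j=O(1/(1+j))$. The factor $(j+1)^{3/2-\gamma}$ is non-decreasing, so
$$
(H_{j-i}/H_j-1)_+\le C|Y_{j-i}-Y_j| .
$$
Splitting the following sum at $i=j/2$, we obtain
$$
\begin{aligned}
\sum_{i=1}^jw_iu_{j-i}\Big(\frac{H_{j-i}}{H_j}-1\Big)_+
&\le\frac C{\sqrt j}\sum_{1\le i\le j/2}\frac{\min(i/j,\ j^{-\eta})}{i^{3/2}}+\frac C{j^{3/2}}\sum_{0\le l\le j/2}(1+l)^{-1/2-\eta}\\
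&\le Cj^{-1-\eta/2}.
\end{aligned}\tag{7}
$$

Take $\nu_k=\exp\{A(k+1)^{-\eta/4}\}$ with $A\ge1$. This is a multiplier, because $(k+1)^{-s}=\mathbb Ee^{-kZ}$ for a Gamma variable $Z$ of shape $s$. Put
$$
y_{ij}=\nu_{2j+e}/\nu_{2(j-i)+e}\le1 .
$$
For $i\ge j/2$, we have $1-y_{ij}\ge cj^{-\eta/4}$, uniformly in $A\ge1$. Moreover, $\sum_{j/2\le i\le j}w_iu_{j-i}\ge c/j$, and
$$
1-\frac{G_{j-i}}{G_j}=1-y_{ij}\frac{H_{j-i}}{H_j}\ge(1-y_{ij})-\Big(\frac{H_{j-i}}{H_j}-1\Big)_+ .
$$
By (7), the left side of (3) is at least $G_j(cj^{-1-\eta/4}-Cj^{-1-\eta/2})$. This is positive for $j\ge j_0$, with $j_0$ independent of $A$.

For the finitely many $j<j_0$, every $y_{ij}$ tends to zero as $A\to\infty$. So (3) holds for all $j$ once $A$ is large, and Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Taylor coefficients of one layer

**Lemma 3.** *Let $g$ be $C^3$ outside a finite set, with $g,g',g'',g'''$ polynomially bounded. Suppose that $g$ is continuous except for jumps $J_i$ at distinct points $t_1,\dots,t_s$. Let $\tau>0$, and let $(z,z')$ be centered Gaussian with variances $1+\tau^2$ and covariance $r+\tau^2$. Then $\mathbb E[g(z)g(z')]=\sum_kd_kr^k$, where $d_k\ge0$ and*
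$$
d_k=k^{-3/2}\sum_{i,j}J_iJ_j\,\Gamma_{ij}(\tau)\cos\big((t_i-t_j)\sqrt k\big)+O(k^{-2}). \tag{8}
$$
*Here, for $\xi\sim\mathcal N(0,1)$,*
$$
\Gamma_{ij}(\tau)=(2\pi)^{-3/2}\,\mathbb E\big[e^{-(t_i-\tau\xi)^2/4}\,e^{-(t_j-\tau\xi)^2/4}\big].
$$
*The matrix $\Gamma(\tau)$ is positive definite. If some $J_i\ne0$, then $d_k>0$ for every $k$.*

*Proof.* Let $h_k$ be the orthonormal Hermite polynomials for the standard Gaussian density $\varphi$, and set $\psi_k(t)=e^{-t^2/4}h_k(t)$. We need a classical estimate [17, Chapter 8], with explicit dependence on $t\in\mathbb R$:
$$
\psi_k(t)=\Big(\frac2{\pi k}\Big)^{1/4}\cos\Big(t\sqrt k-\frac{k\pi}2\Big)+O\big(k^{-3/4}(1+|t|)^6\big). \tag{9}
$$
To obtain it, put $\Omega=\sqrt{k+1/2}$. The equation $\psi_k''+\Omega^2\psi_k=t^2\psi_k/4$ and the initial values at $0$ give
$$
\psi_k(t)=\lambda_k\cos\Big(\Omega t-\frac{k\pi}2\Big)+\frac1{4\Omega}\int_0^t\sin(\Omega(t-y))\,y^2\psi_k(y)\,dy,
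$$
where $\lambda_k=(2/\pi k)^{1/4}(1+O(1/k))$. Since $\int\psi_k^2=\sqrt{2\pi}$, Cauchy–Schwarz yields $|\psi_k(t)|\le Ck^{-1/4}(1+|t|)^{5/2}$. Inserting this bound into the integral proves (9).

Let $\hat g_y(k)=\mathbb E[g(\xi+y)h_k(\xi)]$. Mehler's formula gives $d_k=\mathbb E_y[\hat g_y(k)^2]$, where $y\sim\mathcal N(0,\tau^2)$.

Integrate by parts three times, using $(\varphi h_{k-1})'=-\sqrt k\,\varphi h_k$. The jumps of $g$ contribute $k^{-1/2}\sum_iJ_i(\varphi h_{k-1})(t_i-y)$. By (9), the jumps of $g'$ and $g''$ contribute $O(k^{-5/4})$. By Cauchy–Schwarz, the remaining integral is $O(k^{-3/2})$. The implied constants grow at most polynomially in $y$. Hence
$$
\hat g_y(k)=\frac{(2/\pi)^{1/4}}{\sqrt{2\pi}\,k^{3/4}}\sum_iJ_ie^{-(t_i-y)^2/4}\cos\Big((t_i-y)\sqrt k-\frac{(k-1)\pi}2\Big)+O\big(k^{-5/4}(1+|y|)^C\big).
$$
Square this expression and expand the products of cosines. Terms containing the sum of two phases oscillate in $y$ at frequency $2\sqrt k$, so their Gaussian averages are exponentially small. Terms containing the difference give (8).

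The matrix $\Gamma(\tau)$ is the Gram matrix of linearly independent Gaussian translates, so it is positive definite. The sum in (8) is its Hermitian form at the vector $(J_je^{\mathrm it_j\sqrt k})_j$. If some jump is nonzero, it follows that $d_k>0$ for all large $k$.

Finally, $\partial_y\hat g_y(k)=\sqrt{k+1}\,\hat g_y(k+1)$. If one $d_k$ vanished, all later ones would vanish too. ∎

The next lemma shows that a bias regularizes the error term in (8).

**Lemma 4.** *Let $X(r)=\sum_jx_jr^j$, with $x_j\ge0$ and $x_j=cj^{-3/2}+O(j^{-2})$ for some $c>0$. For every $\lambda\in(0,1)$, the kernel $X(1-\lambda+\lambda\rho)$ is quantizable.*

*Proof.* Its coefficients are
$$
a_k=\sum_{j\ge k}x_j\binom jk\lambda^k(1-\lambda)^{j-k}>0 .
$$
For $j\ge1$, write $x_j=c'w_j+\delta_j$ with $\delta_j=O(j^{-2})$. Since $\sqrt{1-r}=\sqrt\lambda\sqrt{1-\rho}$, the first part contributes exactly $c'\sqrt\lambda\,w_k$ to $a_k$ for $k\ge1$.

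The second part contributes $\tilde a_k=\lambda^{-1}\mathbb E\delta_{k+Z}$. Here $Z$ counts the failures before the $(k+1)$-th success in Bernoulli trials with parameter $\lambda$. Thus $\tilde a_k=O(k^{-2})$. Taking the ratio of consecutive binomial weights gives
$$
\tilde a_{k+1}-\tilde a_k=\lambda^{-1}\,\mathbb E\Big[\delta_{k+Z}\Big(\frac Z{\mathbb EZ}-1\Big)\Big]=O(k^{-5/2}),
$$
because $Z$ has mean and variance of order $k$. Theorem 1(iii) now applies with $\gamma=3/2$. ∎

#### A.3.2 Quantization of one layer

**Lemma 5.** *If $\sigma$ has a kink and $\beta>0$, then $\dot\Sigma_\ell$, $\Lambda_\ell\dot\Sigma_\ell$ and $\Sigma_\ell+\Lambda_\ell\dot\Sigma_\ell$ are quantizable.*

*Proof.* **Splitting the bias.** Let $v=\Sigma_{\ell-1}(1)>0$. By closure under composition, we may treat $\Sigma_{\ell-1}/v$ as the variable $\rho$. Write
$$
\Lambda_\ell=v\rho+\beta^2=\tilde v\,(r+\tau^2),\qquad r=1-\lambda+\lambda\rho,
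$$
where $\tilde v=v+\beta^2/2$, $\lambda=v/\tilde v$ and $\tau^2=\beta^2/(2\tilde v)$.

Apply Lemma 3 to $g(t)=\sigma'(\sqrt{\tilde v}\,t)$, listing only its $s\ge1$ nonzero jumps. Then $\dot\Sigma_\ell=\sum_kd_kr^k$, and (8) gives $d_{k-1}=d_k+O(k^{-2})$. Gaussian integration by parts gives $d\Sigma_\ell/dr=\tilde v\,\dot\Sigma_\ell$. Each of the three kernels is therefore a series $F(r)=\sum_kF_kr^k$ with
$$
F_k>0,\qquad F_k=\alpha d_k+O(k^{-2})
$$
for some $\alpha>0$.

**Removing the oscillation.** Choose $\varepsilon>0$ so small that
$$
\mathbM=\big(\alpha J_iJ_j\Gamma_{ij}(\tau)\big)_{i,j}-\varepsilon\mathbf I_s
$$
is positive definite. As $\tau'\downarrow0$, $\Gamma_{ij}(\tau')$ tends to $(2\pi)^{-3/2}e^{-t_i^2/4}e^{-t_j^2/4}$. The entrywise quotient $(M_{ij}/\Gamma_{ij}(\tau'))_{i,j}$ is thus positive definite for some small $\tau'>0$.

The convex cone generated by the matrices $\mathbf j\mathbf j^{\mathsf T}$, $\mathbf j\in\mathbb Z^s$, is dense in the positive semidefinite cone. It therefore contains that cone's interior. So the quotient is a finite positive combination of such matrices.

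To each vector $\mathbf j$ in this combination, associate the bounded integer-valued feature
$$
f_{\mathbf j}(\mathbf x)=\sum_{i=1}^sj_i\,1\{\mathbf w^{\mathsf T}\mathbf x+\tau'\xi>t_i\},
$$
with independent standard Gaussian $\mathbf w$ and $\xi$. Let $S(r)=\sum_kS_kr^k$ be the same combination of their kernels. Applying Lemma 3 to these step functions gives
$$
F_k-S_k=\varepsilon s\,k^{-3/2}+O(k^{-2}). \tag{10}
$$

**Restoring positivity.** Take two copies of $f_{\mathbf j}$ with the same $\xi$ and with weight vectors of correlation $t\in(0,1)$. Their difference is bounded and integer-valued. The corresponding combination of kernels is $2S(r)-2S(tr)$. Hence $S(r)-S(tr)$ is quantizable.

The remainder $X(r)=F(r)-S(r)+S(tr)$ has coefficients $F_k-(1-t^k)S_k$. By (10), these are positive beyond an index that does not depend on $t$. Since every $F_k$ is positive, choosing $t$ close to $1$ makes all of them positive.

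For this $t$, the series $X$ satisfies the hypotheses of Lemma 4. After substituting $r=1-\lambda+\lambda\rho$, both $X$ and $F-X$ are quantizable. So is their sum $F$. ∎

#### A.3.3 End of proof of Theorem 2

**Part (i).** Regroup (1) as
$$
\Theta=\beta^2+(\Sigma_L+\Lambda_L\dot\Sigma_L)+\sum_{\ell<L}(\Lambda_\ell\dot\Sigma_\ell)\prod_{j>\ell}\dot\Sigma_j. \tag{11}
$$
Lemma 5 and the closure properties prove the claim.

**Parts (ii) and (iii).** Gaussian integration by parts gives
$$
\Sigma_\ell'(1)=\Sigma_{\ell-1}'(1)\,\mathbb E[\sigma'(z)^2]\in(0,\infty).
$$
If $\sigma$ has no kink, then $\sigma'$ is locally absolutely continuous, and likewise
$$
\dot\Sigma_\ell'(1)=\Sigma_{\ell-1}'(1)\,\mathbb E[\sigma''(z)^2]<\infty .
$$
In each case the kernel $K$ in question is non-constant and has $K'(1)<\infty$. Thus $\Delta:=K(1)-K(0)>0$, and $K(1)-K(\cos\theta)\le K'(1)\theta^2/2$.

Let $E$ be the largest entrywise error on the points used in (5). That inequality gives
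$$
\Delta-2E\le Q\,(C/s+2sE).
$$
Taking $s=\lceil2CQ/\Delta\rceil$ yields $E\ge c/Q^2$. ∎

**Proof of Remark 3.** For a convolutional network, the kernels act on pairs consisting of an input and a position. Between layers, they are averaged over the filter offsets. Their diagonals are constant, so the covariance entering each layer is still $v\rho+\beta^2$, with $\rho$ an inner product of unit vectors. Lemma 5 therefore applies.

The NTK is (11) with these averages inserted. Averaging preserves $\mathcal Q_m$, by choosing an offset at random. The same holds for a readout without pooling, which averages over positions. Global pooling corresponds to summing the feature over positions, which multiplies $m$ by their number. ∎

### A.4 Proofs of the corollaries

**Proof of Corollary 1.** The NTK of a realized ternary network is a multiple of the kernel of a uniformly chosen channel. With a bounded number of units per channel, this random function is $Q$-valued for a fixed $Q$. Theorem 2(ii) then shows that (b) implies (a).

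Conversely, the features constructed in Appendix A.3 are mixtures of functions $\Psi(Z_1(\mathbf x),\dots,Z_s(\mathbf x))$. The $Z_i$ are independent centered Gaussian fields with dot-product covariances. The function $\Psi$ takes values in $\{-m,\dots,m\}$ and, for each $\mathbf x$, is almost surely continuous at its argument. We approximate these objects in three steps.

1. By the central limit theorem, a Gaussian projection of the inputs is the limit of normalized sums of independent Rademacher projections. These form the linear layer.
2. A Gaussian field with covariance $\sum_kc_k\rho^k$ is the limit of normalized sums of independent terms $\pm\phi(\mathbf w^{\mathsf T}\mathbf x)$, where $\phi=\sum_k\sqrt{c_k}\,h_k$. In Gaussian $L^2$, the function $\phi$ is a limit of step functions with values in $\delta\mathbb Z$, as $\delta\to0$. Up to scaling, each of these is a signed sum of threshold units.
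3. Approximate $\Psi$ by functions that are constant on the cells of finite product grids. One threshold layer compares the $Z_i$ with the grid lines, a second identifies the cell, and a third computes the indicators in
$$
\Psi=\sum_{j=1}^m\big(1\{\Psi\ge j\}-1\{\Psi\le-j\}\big).
$$

All weights lie in $\{0,\pm1\}$, since normalizations can be absorbed into thresholds. Each channel has $2m$ units. In the successive limits, the kernels converge by the continuous mapping theorem and bounded convergence. The law of large numbers over independent channels gives (b). ∎

**Proof of Corollary 2.** We use the following case of singularity analysis [9, Theorem VI.5]. Suppose that $K$ is analytic at every point of the closed unit disk except possibly $\pm1$. Suppose also that near $\pm1$ it is an analytic function of $\sqrt{1\mp\rho}$, with linear coefficient $-c_\pm$. Then
$$
a_k=\frac{c_++(-1)^kc_-}{2\sqrt\pi}\,k^{-3/2}+O(k^{-5/2}).
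$$
It suffices to verify these hypotheses for $\Theta$, together with $c_+>|c_-|$ and $a_k>0$.

Put $\cos\theta_\ell=\Lambda_\ell/\Lambda_\ell(1)$. For ReLU,
$$
\dot\Sigma_\ell=1-\frac{\theta_\ell}\pi,\qquad
\frac{\Sigma_\ell}{\Lambda_\ell(1)}=\frac{\sin\theta_\ell+(\pi-\theta_\ell)\cos\theta_\ell}\pi=1-\frac{\theta_\ell^2}2+O(\theta_\ell^3).
$$
By induction, each $\theta_\ell$ is analytic in $\sqrt{1-\rho}$ near $1$, with positive linear coefficient. This gives the required form at $1$, with $c_+>0$.

If $\beta>0$, then $|\cos\theta_1|<1$ on the rest of the closed disk. Hence $\Theta$ is analytic there, and $c_-=0$. All coefficients of $\dot\Sigma_1$, and therefore of $\Theta$, are positive.

If $\beta=0$, then $\Sigma_1$ and $\dot\Sigma_1$ have the required form at $-1$ and are analytic on the closed disk away from $\pm1$. The first two coefficients of $\Sigma_1$ are positive, so $|\Sigma_1|<1$ on that disk except at $1$. Later layers thus add no singularities. Only $\rho\dot\Sigma_1$ contributes a square-root term at $-1$, and we find
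$$
c_+=\frac{\sqrt2}\pi\cdot\frac{L(L+1)}2,\qquad |c_-|\le\frac{\sqrt2}\pi .
$$
For $L\ge2$, this gives $c_+>|c_-|$. Finally, $\Sigma_1$ has positive coefficients in degree one and in every even degree. So all coefficients of $\Sigma_1^2$, of $\Sigma_2$, and hence of $\Theta$ are positive. ∎

### A.5 Proof of Theorem 3

**Reduction to two kernels.** Put $r_\ell=\Lambda_\ell/\Lambda_\ell(1)$. For $\sigma_\kappa$,
$$
\Sigma_\ell=(1-\kappa)\Lambda_\ell+\kappa\,\mathbb E|zz'|\ge\Lambda_\ell,\qquad
\dot\Sigma_\ell=1-\kappa+\frac{2\kappa}\pi\arcsin r_\ell\in\mathcal Q_1 .
$$
The inequality is an equality at $\rho=1$. It follows that $r_{\ell+1}\ge r_\ell$, so $r_\ell(0)\ge r_1(0)\ge1/2$ when $\beta\ge1$. Hence $2r_\ell-1$ is a dot-product kernel with value $1$ at $1$.

By (11) and closure under composition, it suffices to treat $\Lambda_\ell\dot\Sigma_\ell+\epsilon\Sigma_\ell$, for $\epsilon\in\{0,1\}$, with $r_\ell$ replaced by $r=(1+\rho)/2$. The derivative of this kernel is proportional to
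$$
(1+\epsilon)\Big(\frac{\pi(1-\kappa)}{2\kappa}+\arcsin r\Big)+\frac r{\sqrt{1-r^2}} .
$$
Write $(1-r^2)^{-1/2}=\frac2{\sqrt3}\sum_kv_k\rho^k$. Differentiation gives
$$
3kv_k=(2k-1)v_{k-1}+(k-1)v_{k-2},\qquad (v_0,\dots,v_5)=\big(1,\tfrac13,\tfrac13,\tfrac7{27},\tfrac{19}{81},\tfrac{17}{81}\big).
$$
The numbers $(k+1)a_{k+1}$ are then proportional to
$$
M_0=1+\sqrt3\,\pi(1+\epsilon)\Big(\frac1{2\kappa}-\frac13\Big),\qquad
M_k=v_k+\Big(1+\frac{1+\epsilon}k\Big)v_{k-1}\quad(k\ge1),
$$
and $R_k=\frac k{k+1}M_{k-1}/M_{k+1}$.

**Bounding the ratios.** Let $y_k=v_{k-1}/v_k-1$. We claim that
$$
\frac1{2k+2}\le y_k\le\frac1{2k-2}\qquad(k\ge4).
$$
This holds for $y_4=2/19$. With $s=(k-1)y_{k-1}$, the recurrence gives $y_k=(2-s)/(3k-2+s)$. The claim at $k$ is equivalent to $\frac{k-2}{2k-1}\le s\le\frac{k+6}{2k+3}$. This follows from the induction hypothesis $\frac{k-1}{2k}\le s\le\frac{k-1}{2k-4}$.

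Consequently, $v_k/v_{k+2}\le1+1/k$ for $k\ge3$. Comparing the two summands of $M_{k-1}$ with those of $M_{k+1}$ gives, for $k\ge5$,
$$
R_k\le\frac k{k+1}\cdot\frac{k-1}{k-2}\cdot\frac{(k+1)^2}{(k-1)(k+3)}=1+\frac6{(k-2)(k+3)} . \tag{12}
$$
Only $R_1$ depends on $\kappa$, and $R_1=O(1/\kappa)$. Thus $V\le\log(1/\kappa)+C$, and Theorem 1(i) gives $m\le C\kappa^{-4}$.

**The constant for ReLU.** For $\kappa=1/2$, take
$$
\nu_k=\Big(1+\frac3{k+1}\Big)^2\big(1+6\cdot2^{-k}\big).
$$
This is a multiplier, since $1/(k+1)=\int_0^1t^k\,dt$, and $\nu_0=112$. For $k\ge8$,
$$
\frac{\nu_k}{\nu_{k+2}}\ge1+\frac{12}{(k+1)(k+6)}\ge1+\frac6{(k-2)(k+3)}\ge R_k .
$$
The remaining cases follow from the explicit $M_0,\dots,M_5$ and from (12). The bounds in the table hold for both values of $\epsilon$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Upper bound on $R_k$ | 4.13 | 2.73 | 1.21 | 1.22 | 1.25 | 1.17 | 1.12 |
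| Lower bound on $\nu_k/\nu_{k+2}$ | 4.66 | 2.84 | 2.00 | 1.57 | 1.34 | 1.22 | 1.15 |

Thus (4) holds with $q=112$. Half of a sum of $112$ signs is an integer in $[-56,56]$, so both kernels lie in $\mathcal Q_{56}$. Since each $\dot\Sigma_j$ lies in $\mathcal Q_1$, (11) gives $\Theta\in\mathcal Q_{56}$ for every $L$.

**The lower bound.** At $\rho=\cos\theta$, the formulas above give $\Lambda_\ell(1)-\Lambda_\ell\le\theta^2/2$ and $1-\dot\Sigma_\ell\le\kappa\theta$. Hence
$$
\Theta(1)-\Theta(\cos\theta)\le C_{L,\beta}(\kappa\theta+\theta^2).
$$
The linear coefficient of $\Theta$ is at least $(1-\kappa)^L\ge2^{-L}$, so $\Theta(1)-\Theta(0)\ge2^{-L}$. Letting $s\to\infty$ in (6), with $Q=2m+1$, gives $m\ge c/\kappa$. ∎
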